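\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Overlap in the imputed population:\\ logistic martingale posteriors have log-star tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale posteriors for counterfactual distributions apply an identification formula to an imputed population. The formula requires overlap, and we ask whether the imputed population has it. We consider covariates drawn by the Bayesian bootstrap and treatments drawn from a logistic regression updated by natural gradient steps. We prove that this recursion converges almost surely for every full-rank design and starting value, without truncating the Fisher information. Overlap thus holds in the limit, but only barely. Unless the model is saturated, the probability that some limiting propensity score lies within $1/y$ of zero or one is $\exp\{-\Theta(\log^* y)\}$, where $\log^*$ is the inverse of the tower function. The posterior of the coefficients has no moments, even after taking any fixed number of logarithms. The expected error in the propensity scores after $i$ steps is likewise $\exp\{-\Theta(\log^* i)\}$. Saturated models started at the maximum likelihood estimate have exponential tails instead. Finally, if the Fisher information is averaged over the observed covariates only, overlap fails outright with positive probability.
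\end{abstract}

\section{Introduction}

Causal inference under unconfoundedness requires overlap: each treatment must have positive probability at each covariate value. This is an assumption about the population. In the martingale posterior framework of Fong et al.\ (2023), the unobserved part of the population is generated by an algorithm. Whether it satisfies overlap is then a property of that algorithm.

Steiner and Steel (2026) develop this framework for counterfactual distributions. In one of their schemes, covariates are drawn by the Bayesian bootstrap (Rubin, 1981) and treatments are drawn from a logistic regression, whose coefficients follow the natural gradient recursion of Fong and Yiu (2026). In their job training example, they inspect the resulting propensity scores to assess overlap. The scheme is self-reinforcing. A treatment that has become rare at some covariate value is seldom imputed there, which makes it rarer still. Can it disappear?

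Existing convergence results do not answer this, because the logistic Fisher information degenerates as overlap is lost. Fortini and Petrone (2025) study a logistic recursion without the inverse information, whose increments are bounded. Fong and Yiu (2026) assume that the squared natural gradients are uniformly integrable, so that the parameter is a martingale bounded in $L^2$. Battiston and Cappello (2025, Section 4.2) assume that the information is bounded away from zero. Xu et al.\ (2026) handle a similar degeneracy in von Mises--Fisher models by localising to a compact set in large samples. Sun and Fong (2026) show that parametric martingale posteriors can depend on the law of the imputed covariates. In optimisation, it is classical that Newton steps can overshoot (B\"ohning and Lindsay, 1988), and Bercu et al.\ (2020) use truncation to obtain a convergent stochastic Newton method for logistic regression with independent data.

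We analyse the unmodified recursion for a fixed dataset. It always converges, so overlap holds almost surely. However, in every unsaturated model the martingale is unbounded in $L^1$, so that Doob's convergence theorem does not apply. The tails of its limit decay more slowly than any negative power of $\log\log\cdots\log y$. A small change in how the information is computed destroys convergence altogether. To our knowledge, these are the first global results for this recursion.

\section{Preliminaries}

\subsection{Setting and notation}

We observe $n$ units with a binary treatment $X$ and covariates $W\in\R^d$, $d\ge2$, whose first coordinate is an intercept equal to one. The data are fixed, and all probabilities refer to the imputation. Let $w_1,\dots,w_m$ be the distinct observed covariate values, which we call \emph{atoms}. We assume that they span $\R^d$. The model is \emph{saturated} if $m=d$. It is typically unsaturated: two binary covariates without an interaction already give $m=4$ and $d=3$.

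Write $\sigma(z)=1/(1+e^{-z})$. Let $\exp_l$ denote the $l$-fold iterated exponential, and set
\[
\log^* y=\min\{l\ge0:\exp_l(1)\ge y\}.
\]
For example, $\log^* y=4$ for all $y$ between $10^7$ and $10^{1{,}000{,}000}$.

\subsection{The predictive rule}

Let $N_{j,i}$ count how many of the first $i$ units, observed or imputed, have covariate value $w_j$. Given coefficients $\psi_i$, the propensity scores are $p_{j,i}=\sigma(w_j^\top\psi_i)$. The Fisher information of the current predictive distribution of $(X,W)$ is
\[
\mathcal I_i(\psi)=\sum_{j=1}^m\frac{N_{j,i}}{i}\,\sigma'(w_j^\top\psi)\,w_jw_j^\top .
\]
Starting from $\psi_n\in\R^d$, unit $i+1$ receives covariate $w_k$ with probability $N_{k,i}/i$ and then treatment $x\sim\mathrm{Bernoulli}(p_{k,i})$. The update is
\begin{equation}\label{eq:update}
\psi_{i+1}=\psi_i+\frac1{i+1}\,\mathcal I_i(\psi_i)^{-1}w_k\,(x-p_{k,i}),
\end{equation}
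and $(\psi_i)$ is a martingale. One could also read the recursion with $\mathcal I_n$ in place of $\mathcal I_i$. We treat that version in Section~\ref{sec:frozen}.

When $\psi_i$ has a limit $\psi_\infty$, we define the \emph{overlap} of the imputed population and the \emph{resampling error} by
\[
\omega=\min_j\min(p_{j,\infty},1-p_{j,\infty}),\qquad
\mathcal E_i=\E\max_j|p_{j,i}-p_{j,\infty}|.
\]

\section{Overlap under logistic treatment resampling}

Our first result shows that the martingale posterior exists and respects overlap. All proofs are given in Appendix~\ref{app}.

\begin{theorem}[Convergence and overlap]\label{thm:conv}
For every starting value, $\psi_i$ converges almost surely to a finite limit, so $\omega>0$ almost surely. There are $\bar q<1$, depending only on the atoms, and $C'<\infty$ such that, for all $y\ge1$ and $i\ge n$,
\[
\P(\omega<1/y)\le C'\bar q^{\,\log^* y},\qquad \mathcal E_i\le C'\bar q^{\,\log^* i}.
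\]
\end{theorem}

These bounds decay extraordinarily slowly. The next result shows that, in unsaturated models, only their constants can be improved.

\begin{theorem}[Tail dichotomy]\label{thm:tail}
\leavevmode
\begin{enumerate}
\item[(i)] If $m=d$ and $\psi_n$ is the (finite) maximum likelihood estimate, then $\E e^{a\|\psi_\infty\|}<\infty$ for some $a>0$.
\item[(ii)] If $m>d$, then for every starting value and every $0<q<1-e^{-1/2}$ there is $c'>0$ such that, for all $y\ge1$ and $i\ge n$,
\[
\P(\omega<1/y)\ge c'q^{\log^* y},\qquad \mathcal E_i\ge c'q^{\log^* i}.
\]
\end{enumerate}
\end{theorem}

Part (ii) applies however large the sample is and however well the observed groups overlap. Since $\log(1/\omega)$ is comparable to $1+\|\psi_\infty\|$, the two theorems give
\[
\P(\|\psi_\infty\|>y)=\exp\{-\Theta(\log^* y)\}\qquad(m>d,\ y\to\infty).
\]
Thus no fixed iterate of $z\mapsto\log(1+z)$ makes $\|\psi_\infty\|$ integrable. Although $\E\psi_i=\psi_n$ for every $i$, the posterior mean does not exist, and $\E\|\psi_i\|\to\infty$ by Fatou's lemma. By comparison, Bayesian logistic regression with a Gaussian prior has sub-Gaussian posterior tails.

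\subsection{The mechanism}

We describe informally where the tower comes from. Suppose the propensity scores are nearly zero or one at all atoms outside a hyperplane, and call an unlikely treatment at such an atom a \emph{surprise}. To first order, the natural gradient reproduces the update of the sufficient statistic (see Raskutti and Mukherjee, 2015). As a result, the expected number of surprises in a population of the current size stays almost constant until the next surprise occurs. Call this number $1/\ell$, with $\ell$ large.

The chance of a surprise at step $t$ is then about $1/(\ell t)$. This series diverges, so a surprise does occur, at a time $\tau$ with $\log\tau\approx\ell U$ and $U$ standard exponential. By then the relevant log-odds have drifted to $\ell U$, and the surprise moves them back by $\ell$. If $U>1/2$, they land where both treatments are imputed often, and the sequence settles. If $U<1/2$, they overshoot so far that the situation recurs with the treatments interchanged and $\ell$ replaced by roughly $e^{(1-2U)\ell}$. Each further exponentiation costs only a factor $\P(U<1/2)=1-e^{-1/2}$.

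The proofs must also show that the sequence can settle from any state, and that it can enter this regime from any state. The second fact uses an extra atom, whose surprises drain the information held at another atom. This is why saturation matters.

\subsection{Practical considerations}

\paragraph{Sequence length.} The constant $c'$ depends on the data, and we expect it to be minute for large, well-balanced samples. Moreover, $\E\|\psi_i\|=O(\log i)$ by \eqref{eq:steps} below. Our results are therefore compatible with the stable diagnostics reported by Steiner and Steel (2026). They show that such diagnostics cannot certify moments of the limit or a polynomial rate for $\mathcal E_i$.

\paragraph{Counterfactual probabilities.} Steiner and Steel (2026) also update a logistic model for the probability of a zero outcome. Suppose this is done by \eqref{eq:update}, with treatments and covariates bootstrapped jointly. Theorem~\ref{thm:conv}, applied to these regressors, then gives almost sure convergence of the counterfactual probabilities, which are continuous in the coefficients and the bootstrap weights. It also shows that the increments are $O(1/i)$ on almost every path, as their Remark~1 asserts. By Theorem~\ref{thm:tail}, the implied constant cannot be deterministic in an unsaturated model.

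\paragraph{Regularisation.} Adding a fixed positive multiple of the identity to $\mathcal I_i$ preserves the martingale property and bounds the increments by a constant times $1/i$. The limit is then sub-Gaussian by the Azuma--Hoeffding inequality. Such a ridge thus changes the posterior qualitatively, however small it is.

\section{Extension to information computed from the observed covariates}\label{sec:frozen}

In regression problems it is common to average the information over the observed covariates only (Fong and Yiu, 2026). The Bayesian bootstrap then visits some atoms more often than the information allows for. The series of surprise probabilities, which diverged only logarithmically above, can now converge.

\begin{theorem}[Loss of overlap]\label{thm:frozen}
Replace $\mathcal I_i(\psi_i)$ by $\mathcal I_n(\psi_i)$ in \eqref{eq:update}, and keep the Bayesian bootstrap for the covariates. Suppose that
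\begin{equation}\label{eq:size}
n\ge e\,\max_j\|w_j\|^2\,\operatorname{tr}\mathcal I_n(\psi_n)^{-1}.
\end{equation}
Let $L$ be any hyperplane spanned by atoms. With positive probability, $\min(p_{j,i},1-p_{j,i})\to0$ simultaneously for all $w_j\notin L$. On this event $\|\psi_i\|\to\infty$.
\end{theorem}

Condition \eqref{eq:size} holds for all large $n$ if the covariates are bounded and $\mathcal I_n(\psi_n)$ has a nonsingular limit. For atoms in general position, the theorem says that treatment can become deterministic at all but $d-1$ of them.

\section{Conclusion}

Logistic treatment resampling sits at the boundary between keeping and losing overlap. If the Fisher information follows the imputed covariates, overlap holds almost surely, but unsaturated models have log-star tails and log-star resampling error. If it uses only the observed covariates, overlap can fail.

We have not determined the exact base of the log-star decay, which may depend on the geometry of the atoms. Other link functions and multi-valued treatments are also worth studying.

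\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Battiston, M. and Cappello, L. (2025). Bayesian predictive inference beyond martingales. arXiv:2507.21874.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139.

Bercu, B., Godichon-Baggioni, A., and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM Journal on Control and Optimization}, 58.

B\"ohning, D. and Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms. \emph{Annals of the Institute of Statistical Mathematics}, 40.

Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85.

Fong, E. and Yiu, A. (2026). Asymptotics for parametric martingale posteriors. arXiv:2410.17692.

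Fortini, S. and Petrone, S. (2025). Exchangeability, prediction and predictive modeling in Bayesian statistics. \emph{Statistical Science}, 40.

Raskutti, G. and Mukherjee, S. (2015). The information geometry of mirror descent. \emph{IEEE Transactions on Information Theory}, 61.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics}, 9.

Steiner, G. and Steel, M. (2026). Inference on counterfactual distributions using martingale posteriors. arXiv:2607.24143.

Sun, W. and Fong, E. (2026). On the design distribution for predictive Bayesian regression. arXiv:2606.14544.

Xu, Y., Chen, X., and Jiang, S. (2026). Post-corrected raw-score martingale posterior sampling for von Mises--Fisher models. arXiv:2609.05096.
\par\endgroup

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary lemmas}

\paragraph{Setup.} The counts and coefficients form a Markov chain, so statements about the future of a given state also apply at stopping times. We drop time indices where possible. Put
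\[
\eta_j=w_j^\top\psi,\qquad \lambda_j=N_j\sigma'(\eta_j),\qquad J=\sum_j\lambda_jw_jw_j^\top .
\]
The step from $t$ to $t+1$, with atom $k=k_t$ and treatment $x$, is
\begin{equation}\label{eq:J}
J\Delta\psi=\kappa\,w_k(x-p_k),\qquad \kappa=t/(t+1)\in[1/2,1).
\end{equation}
Unless stated otherwise, the positive constants $c,C$ depend only on the atoms, while $c',C'$ may also depend on the initial state. They may change from line to line. We use $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$ and $|\sigma''|\le\sigma'\le\sigma$ throughout. In particular, $\lambda_{j,t}\ge1$ implies $|\eta_{j,t}|\le\log t$.

\begin{lemma}\label{lem:ls}
For all positive weights $\lambda_1,\dots,\lambda_m$, we have $\|J^{-1}w_k\|\le C/\lambda_k$.
\end{lemma}
\begin{proof}
This is a known property of least squares (Ben-Tal and Teboulle, 1990). The vector $\lambda_kJ^{-1}w_k$ is the weighted least squares coefficient for the responses $1\{j=k\}$. By Cramer's rule and the Cauchy--Binet formula, it is a convex combination of the exact fits on sets of $d$ independent atoms. These finitely many fits do not depend on the weights.
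\end{proof}

By \eqref{eq:J} and the symmetry of $J$, it follows that
\begin{equation}\label{eq:steps}
\|\Delta\psi\|\le \frac{C|x-p_k|}{\lambda_k},\qquad
|\Delta\eta_j|\le\frac C{\lambda_j}\ \text{ for all }j,\qquad
\E\|\Delta\psi_t\|\le\frac Ct .
\end{equation}
Given the state at time $i$, the count $N_{j,t}-N_{j,i}$ is beta-binomial with a mixing density bounded by $i$. Each of its values therefore has probability at most $i/(t-i+1)$, and
\begin{equation}\label{eq:counts}
\P(N_{j,t}\le y)\le 2iy/t\qquad(t\ge2i).
\end{equation}

The next lemma says that atoms with much information hardly move. For a set $S$ of atoms, write $L=\operatorname{span}\{w_g:g\in S\}$ and $\Lambda_t=\min_{g\in S}\lambda_{g,t}$. Let $T(S,i)$ be the event that, for every $t\ge i$,
\[
\max_{g\in S}|\eta_{g,t}-\eta_{g,i}|\le\Lambda_i^{-1/4},\qquad
\sum_{i\le t'<t}\|\Delta\psi_{t'}\|^2\,1\{w_{k_{t'}}\in L\}\le\Lambda_i^{-1/2}.
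\]
If $S$ is empty, then $\Lambda=\infty$ and this event is certain. When we restart the chain at a later time, we retain only these inequalities up to that time.

\begin{lemma}\label{lem:trap}
If $\Lambda_i\ge1$, then $T(S,i)$ has conditional probability at least $1-C\Lambda_i^{-1/2}$.
\end{lemma}
\begin{proof}
Before the first violation, $\lambda_{g,t}\ge\Lambda_iN_{g,t}/(eN_{g,i})$ for $g\in S$. The martingale $\eta_g$ has conditional variance $\kappa^2w_g^\top J^{-1}w_g/t\le C/(t\lambda_g)$. Each atom in $L$ is a fixed linear combination of those in $S$. Hence, by Lemma~\ref{lem:ls}, the conditional mean of $\|\Delta\psi\|^21\{w_k\in L\}$ is at most
\[
\sum_{w_k\in L}\frac{\lambda_k}{t}\|J^{-1}w_k\|^2\le\frac Ct\sum_{w_k\in L}\|J^{-1}w_k\|\le\sum_{g\in S}\frac C{t\lambda_g}.
\]
Moreover,
\[
\E\sum_{t\ge i}\frac1{tN_{g,t}}=\E\sum_{t\ge i}\frac{1\{k_t=g\}}{N_{g,t}^2}\le\frac2{N_{g,i}}.
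\]
Stopped at the first violation, the variance of $\eta_g$ and the mean of the sum of squares are thus at most $C/\Lambda_i$. Apply Doob's and Markov's inequalities.
\end{proof}

Now suppose $L\ne\R^d$ and let $B=\{j:w_j\notin L\}$. Let $u\perp L$ be such that $b_j=u^\top w_j$ satisfies $|b_j|\ge1$ for all $j\in B$. We use only finitely many such vectors, fixed in terms of the atoms, so constants may depend on $u$. For $j\in B$ define
\[
\xi_j=\operatorname{sign}(b_j)\eta_j,\qquad r_j=\sigma(-\xi_j),
\]
and set
\[
D=\sum_{j\in B}|b_j|N_jr_j,\qquad \nu=\min\Big(\Lambda,\min_{j\in B}N_j\Big).
\]
A step is a \emph{surprise} if $k\in B$ and $x=1\{b_k<0\}$, the treatment of probability $r_k$. It is \emph{dominant} if $k$ maximises $N_jr_j$ over $B$. The conditional probability of a surprise is $h_t=\sum_{j\in B}N_jr_j/t$. Multiplying \eqref{eq:J} by $u^\top$ gives
\begin{equation}\label{eq:key}
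\sum_{j\in B}|b_j|\lambda_j\Delta\xi_j=\kappa b_k(x-p_k)=
\begin{cases}
0&\text{if }k\notin B,\\
\kappa|b_k|r_k&\text{if $k\in B$, with no surprise},\\
-\kappa|b_k|(1-r_k)&\text{at a surprise}.
\end{cases}
\end{equation}
Starting from time $i$, let the first surprise be the step from $\tau$ to $\tau+1$.

\begin{lemma}\label{lem:wait}
Fix $\bar D<\infty$ and $0<\alpha_1<\alpha_2$, and define the window $\mathcal W=\{t:\alpha_1\le D_i\log(t/i)\le\alpha_2\}$. The following hold as $\nu_i\to\infty$, uniformly over states with $D_i\le\bar D$.
\begin{enumerate}
\item[(a)] On $T(S,i)$, we have $D_t=(1+o(1))D_i$ and $r_{j,t}=o(1)$, uniformly in $i\le t\le\tau$.
\item[(b)] With probability bounded away from zero, $T(S,i)$ holds, $\tau\in\mathcal W$, and the surprise is dominant. In that case $\|\Delta\psi_\tau\|\le C/D_i$.
\item[(c)] Suppose that, outside an event of probability $o(1)$, $th_t\ge(1-o(1))D_i$ for all $t\in\mathcal W$ with $t\le\tau$. Then $\P(\tau\in\mathcal W)\ge e^{-\alpha_1}-e^{-\alpha_2}-o(1)$.
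\end{enumerate}
\end{lemma}
\begin{proof}
(a) As long as $D\le2D_i$, we have $r_j\le2\bar D/\nu_i=o(1)$. Consider a step without surprise. If $k\in B$, then $\|\Delta\psi\|\le C/N_k$ by \eqref{eq:steps}. Otherwise $\|\Delta\psi\|\le1$ on $T(S,i)$. The new probabilities therefore satisfy
\[
r_j'=r_j-\sigma'(\xi_j)\Delta\xi_j+O(r_j\|\Delta\psi\|^2).
\]
For $k\notin B$, \eqref{eq:key} gives $\Delta D=O(D\|\Delta\psi\|^2)$. For $k\in B$, the count $N_k$ also increases, and
\[
\Delta D=|b_k|(r_k'-\kappa r_k)+O(D/N_k^2)=O(D/N_k^2),
\]
because $r_k'-\kappa r_k=O(r_k/N_k)$. Each value of $N_k$ is used at most once. The absolute relative changes of $D$ thus sum to at most $C(\Lambda_i^{-1/2}+\nu_i^{-1})=o(1)$. By induction, $D$ never reaches $2D_i$, and (a) follows.

(b, c) By (a) and Lemma~\ref{lem:trap}, outside an event of probability $o(1)$,
\[
cD_i/t\le h_t\le(1+o(1))D_i/t\qquad(i\le t\le\tau).
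\]
From the first time that these bounds, or the bound assumed in (c), fail, replace the surprises by independent events of probability $D_i/t$, counted as dominant. This alters probabilities by $o(1)$. Since $i\ge\nu_i\to\infty$, multiplying conditional probabilities gives
\[
\P(\tau\in\mathcal W)\ge e^{-\alpha_1}\big(1-e^{-c(\alpha_2-\alpha_1)}\big)-o(1),
\]
with $c=1$ in case (c). Any surprise is dominant with conditional probability at least $1/m$. A dominant atom has $\lambda_k\ge cD_i$, so \eqref{eq:steps} bounds the step.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Fix $K\ge1$ so that the probability in Lemma~\ref{lem:trap} is at least $1/2$ when $\Lambda_i\ge K$. The \emph{rank} of time $t$ is the dimension of $\operatorname{span}\{w_j:\lambda_{j,t}\ge K\}$. Call $t$ \emph{calm} if all $\lambda_{j,t}\ge t^{1/4}$. Call it \emph{regular} if $\|\psi_t\|\le t$ and all $N_{j,t}\ge\sqrt t$.

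For large $z$, \eqref{eq:counts} gives $\P(N_{j,z}\le\sqrt{2z})\le C'z^{-1/2}$, and \eqref{eq:steps} gives $\P(\max_{t\le2z}\|\psi_t\|>z)\le C'z^{-1}\log z$. Summing over powers of two,
\begin{equation}\label{eq:regular}
\P(\text{some }t\ge y\text{ is irregular})\le C'y^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:progress}
From any regular time $i\ge C$, with probability at least $c$, some time in $(i,\exp_3(i)]$ is irregular, calm, or of higher rank than $i$.
\end{lemma}
\begin{proof}
Let $S=\{j:\lambda_{j,i}\ge K\}$ and $i_1=i^A$, where $A$ is a large integer depending only on the atoms. With probability at least $1/2$, $|\eta_{g,i_1}|\le1+\log i$ for all $g\in S$. Condition on such a state at time $i_1$, which we may assume regular. The projection of $\psi$ on $L$ has norm at most $C\log i$. If $L=\R^d$, then all $\lambda_j\ge ci^{A/2-C}$, so $i_1$ is calm for large $A$.

Otherwise $\Lambda_{i_1}\ge i$, and we may assume $\lambda_j<K$ for all $j\in B$, since the rank has increased if not. Then $|\eta_j|\ge\log(i^{A/2}/(4K))$ for $j\in B$. For large $A$, the component of $\psi$ orthogonal to $L$ thus has an inner product with each such $w_j$ of the same sign as $\eta_j$. So we can choose $u$ with all $\xi_j>0$, depending only on $L$ and these signs. Whenever all $\xi_j>0$, we have $N_jr_j\le2\lambda_j$. Hence $D_{i_1}\le\bar D:=2K\sum_{j\in B}|b_j|$.

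We proceed in rounds. A round starts at a time $t_0\ge i_1$ with all $\xi_j>0$, $D_{t_0}\le\bar D$ and $\nu_{t_0}\ge ci$. It succeeds if the event of Lemma~\ref{lem:wait}(b) occurs with $(\alpha_1,\alpha_2)=(\alpha,\alpha+1)$. We may assume that $\tau$ is regular, in which case, for large $i$,
\[
\xi_{j,\tau}\ge\log\frac{N_{j,\tau}}{2D_\tau}\ge\tfrac12\log\tau-\log(4\bar D)\ge\frac{\alpha}{2D_{t_0}}\qquad(j\in B).
\]
The surprise changes each $\xi_j$ by at most $C/D_{t_0}$. Fixing $\alpha>2C$ keeps them all positive. Since $\sigma(-\xi)$ is convex for $\xi\ge0$, \eqref{eq:key} and Lemma~\ref{lem:wait}(a) give
\[
D_{\tau+1}\ge D_\tau+\kappa|b_k|(1-r_k)\ge D_\tau+\tfrac14\ge D_{t_0}+\tfrac18 .
\]
After at most $8\bar D+1$ successful rounds, $D>\bar D$, so $\lambda_j>K$ for some $j\in B$. Each round reduces $\Lambda$ by a factor of at most $e$. Thus $\nu\ge ci$ throughout, and the rank has increased. This has probability at least $c$.

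It remains to bound the time taken. In the first round $1/D\le e^{Ci_1}$ by regularity, and in later rounds $1/D\le8$. The final time is therefore at most $\exp_2(Ci^A)\le\exp_3(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Apply Lemma~\ref{lem:progress} at most $d+1$ times. From any state at a large time $i$, an irregular or calm time occurs in $[i,\exp_{3d+3}(i)]$ with probability at least $c$. For large $l$, put $z_l=\exp_{(3d+3)l}(2^l)$. Making $l$ successive attempts and using \eqref{eq:regular}, we find a calm regular time in $[2^l,z_l]$ except with probability $(1-c)^l+C'2^{-l/2}$.

At the first such time, apply Lemma~\ref{lem:trap} to all atoms. Outside a further event of probability $C2^{-l/8}$,
\[
\sup_{t,t'\ge z_l}\|\psi_t-\psi_{t'}\|\le C2^{-l/16},\qquad \sup_{t\ge z_l}\|\psi_t\|\le z_l+C.
\]
Letting $l\to\infty$ shows that $(\psi_t)$ is almost surely Cauchy. It also shows that $\P(\omega<e^{-Cz_l})$ and $\sup_{i\ge z_l}\mathcal E_i$ are at most $C'e^{-cl}$. As $\log^*z_l\le(3d+4)l$, both bounds follow.
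\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

\begin{proof}[Proof of part (i)]
If $m=d$, then \eqref{eq:J} shows that only $\eta_k$ moves, by $\kappa(x-p_k)/\lambda_k$. Fix an atom, drop its index, and write $z=e^{|\eta|}$. Initially $p$ is a sample proportion in $(0,1)$, so $N\ge2$ and $z\le N-1\le2N-3$.

We claim that $z\le2N-3$ persists. After the more likely treatment, $|\eta|$ is at most $\log z+(1+1/z)/N$. This is increasing in $z$, and at $z=2N-3$ its second term is at most $1/(N-1)\le\log\{(2N-1)/(2N-3)\}$. The less likely treatment moves $\eta$ towards zero, and past it by at most $(1+z)/N-\log z$. This convex function is at most $1<\log3$ at both ends of $[1,2N-3]$. The claim follows, as does $|\Delta\eta|\le2$.

Index $\eta$ by the count $N$. Its increments are centred, with conditional variance at most $4e^{|\eta|}/N^2$. For $0<a\le1$, Taylor's theorem gives
\[
\E\cosh(a\eta_{N+1})\le\E\big[\cosh(a\eta_N)\,(1+Ca^2e^{|\eta_N|}/N^2)\big].
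\]
Since $e^{|\eta_N|}\le2N$, it follows that $\E e^{a|\eta_N|}\le C'N^{2Ca^2}$. Now use the same inequality with $a/2$ in place of $a$. The increase in $\E\cosh(a\eta_N/2)$ at each step is at most
\[
CN^{-2}(2N)^{1-a/2}\,\E e^{a|\eta_N|}\le C'N^{-1-a/2+2Ca^2},
\]
which is summable for small $a$. Fatou's lemma and $\|\psi\|\le C\max_j|\eta_j|$ complete the proof.
\end{proof}

\paragraph{Setup for part (ii).} Since $m>d$, we can label the atoms so that $w_1,\dots,w_d$ is a basis in which $w_{d+1}$ has a non-zero last coordinate. Take $S=\{1,\dots,d-1\}$. Then $L$ is a hyperplane and $|B|\ge2$. Scale its normal $u$ so that $\min_{j\in B}|b_j|=1$, which leaves two orientations $\pm u$. Write $\psi=\phi+su$ with $\phi\in L$. The vector $\phi$ is a linear function of $(\eta_g)_{g\in S}$, so $\|\Delta\phi\|\le C/\Lambda$ by \eqref{eq:steps}. Then \eqref{eq:key} yields
\begin{equation}\label{eq:jump}
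\Delta s=\frac{\kappa\,b_k(x-p_k)}{\sum_{j\in B}b_j^2\lambda_j}+O(1/\Lambda).
\end{equation}
Given a large constant $\nu_*$, call time $i$ \emph{runaway} if $\nu_i\ge\nu_*$ and, for some orientation, its \emph{level} $\ell=1/D_i$ is at least $(\log i)^2$.

\begin{lemma}\label{lem:tower}
Let $q<1-e^{-1/2}$. There is $\delta>0$ such that, for all large $\nu_*$, the following hold from any runaway time of level $\ell$.
\begin{enumerate}
\item[(a)] With probability at least $q$, time $\tau+1$ is runaway for the opposite orientation, and both $\tau$ and the new level are at least $e^{\delta\ell}$.
\item[(b)] With probability at least $c$, $\xi_{j,\infty}\ge\ell$ for every $j\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Limits are taken as $\nu_*\to\infty$, which forces $\ell\to\infty$ and $\log i=o(\ell)$. Fix a window $\mathcal W$ as in Lemma~\ref{lem:wait}. Applying \eqref{eq:counts} at $O(\ell)$ powers of two, we find that $N_{j,t}\ge t\exp(-\ell^{2/3})$ for all $j$ and all $t\in\mathcal W$, except with probability $O(\ell\,i\exp(-\ell^{2/3}))=o(1)$. Work on this event and on $T(S,i)$, where $\|\phi\|=O(\log i)=o(\ell)$.

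For $t\in\mathcal W$ with $t\le\tau$, Lemma~\ref{lem:wait}(a) gives $D_t=(1+o(1))/\ell$ and
\[
\log(N_jr_j)=\log t-|b_j|s+o(\ell)\qquad(j\in B).
\]
The largest left-hand side is $-\log\ell+O(1)$. Since $\log t\ge\alpha_1\ell$, this forces $s=\log t+o(\ell)$. The atoms with $|b_j|>1$ therefore make exponentially small contributions to $D_t$, and
\[
th_t=(1+o(1))/\ell,\qquad \sum_{j\in B}b_j^2\lambda_j=(1+o(1))/\ell.
\]
Thus Lemma~\ref{lem:wait}(c) applies. If $\tau\in\mathcal W$, then \eqref{eq:jump} and the bound on the counts give
\begin{equation}\label{eq:land}
s_{\tau+1}=\log\tau-|b_k|\ell+o(\ell),\qquad \nu_{\tau+1}\ge e^{\alpha_1\ell-o(\ell)}\ge i\ge\nu_*.
\end{equation}

For (a), take $\alpha_1=\delta$ and $\alpha_2=1/2-\delta$, with $\delta$ so small that $e^{-\alpha_1}-e^{-\alpha_2}>q$. By \eqref{eq:land}, $s_{\tau+1}<0$. For the opposite orientation,
\[
\log D_{\tau+1}\le\log\tau-|s_{\tau+1}|+o(\ell)\le2\log\tau-\ell+o(\ell)\le-\delta\ell .
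\]
The new level is at least $e^{\delta\ell}\ge\ell^2\ge\log^2(\tau+1)$, as required.

For (b), take $(\alpha_1,\alpha_2)=(3,4)$ and use Lemma~\ref{lem:wait}(b). A dominant atom has $|b_k|=1$. By \eqref{eq:land}, $s_{\tau+1}\ge(2-o(1))\ell$ and $\log\lambda_{k,\tau+1}=\ell+o(\ell)$. Lemma~\ref{lem:trap}, applied to the basis $S\cup\{k\}$, shows that with probability $1-o(1)$ all later values of $\psi$ are within $o(1)$ of $\psi_{\tau+1}$.
\end{proof}

\begin{lemma}\label{lem:reach}
For every $\nu_*$ and every initial state, a runaway time occurs with positive probability.
\end{lemma}
\begin{proof}
Every finite sequence of atoms and treatments has positive probability, so it suffices to construct one.

\emph{Step 1: freezing the counts outside $S$.} By Theorem~\ref{thm:conv}, and since all counts diverge, we can reach a state in which $\min_j\lambda_j$ is as large as we wish, and at least $\nu_*$. From there, cycle through the atoms of $S$, drawing treatments from the model. Then $\psi$ is a martingale, and by \eqref{eq:steps} a step at $g$ has mean square at most $C/(N_g^2\sigma'(\eta_g))$. Until $\psi$ has moved by one, these terms sum to at most $C/\min_j\lambda_j<1$, where the minimum refers to the state reached. By Doob's inequality, some infinite path stays in a unit ball. Follow it to a late time $i_0$, at which $N_g\ge i_0/d$ for all $g\in S$. In the rest of this proof, constants may depend on this ball and on the frozen counts.

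\emph{Step 2: steering $\phi$.} For distinct $j,k\in B$, the vector $w_j/b_j-w_k/b_k$ lies in $L$. It is non-zero, because distinct atoms with a common intercept are not parallel. Put $\beta=1/(10d)$. We can thus choose $\phi_0\in L$ such that the numbers $w_j^\top\phi_0/b_j$, $j\in B$, are distinct and $|w_g^\top\phi_0|\le\beta$ for $g\in S$. Define
\[
v_{g,t}=\eta_{g,t}-\eta_{g,i_0}-w_g^\top\phi_0\log(t/i_0).
\]
Continue cycling through $S$, now choosing $x=1$ at atom $g$ if $v_g\le0$ and $x=0$ otherwise. As long as all $|v_g|\le1$, we have
\begin{equation}\label{eq:steer}
\Lambda_t\ge ct^{1-\beta},\qquad\|\Delta\psi_t\|\le Ct^{\beta-1},
\end{equation}
with constants independent of $i_0$. The atoms outside $S$ contribute $O(\|\Delta\psi\|)$ to the left side of \eqref{eq:J}. By linear independence of the atoms in $S$,
\[
\Delta\eta_g=1\{g=k\}\,\kappa(x-p_k)/\lambda_k+O(t^{2\beta-2})\qquad(g\in S).
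\]
When $g=k$, the main term opposes $v_g$ and has modulus between $1/(2t)$ and $Ct^{\beta-1}$. All other changes to $v_g$ during a cycle total at most $\beta d/t+O(t^{2\beta-2})\le1/(2t)$. Induction over cycles gives $|v_g|\le Ci_0^{\beta-1}<1$ for ever, once $i_0$ is large enough. Fix such an $i_0$. We obtain an infinite path satisfying \eqref{eq:steer} and $\phi_t=\phi_0\log t+O(1)$. From now on, constants may depend on this path.

\emph{Step 3: at most one atom of $B$ keeps any information.} Write $\xi_j=|b_j|(s-s_j)$ with thresholds $s_j=-w_j^\top\phi/b_j$. These are eventually in a fixed order and at least $c\log t$ apart. If $s_j$ is the threshold nearest to $s$, then $|\xi_l|\ge c\log t$ for all other $l\in B$. With $H_j=|b_j|N_j$ and $G_j=\sum_{l:s_l>s_j}H_l$, this gives
\[
D_t=G_j+H_j\sigma(-\xi_j)+O(t^{-c}).
\]
The intervals $(G_j,G_j+H_j)$ are disjoint. By \eqref{eq:key}, $\Delta D=O(\|\Delta\psi\|^2)$ along the path, so \eqref{eq:steer} gives $D_t=D_\infty+O(t^{-1/2})$ for some $D_\infty$.

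If $D_\infty$ lies in none of the intervals, then $\sigma(-\xi_j)$ is within $O(t^{-c})$ of zero or one. In this case, for all large $t$,
\begin{equation}\label{eq:drained}
\sum_{j\in B}\lambda_j\le(\log t)^{-2},
\end{equation}
and we go to Step 5. Otherwise the nearest threshold eventually belongs to a fixed atom $j_0$, and $\xi_{j_0}$ converges to a finite limit with error $O(t^{-c})$.

\emph{Step 4: draining the last atom.} Choose $k\in B\setminus\{j_0\}$, and orient $u$ so that $\xi_k>0$ eventually. Put $\mu=-\xi_{j_0}$, with limit $\mu_0$, and define
\[
f(\mu)=\mu+\frac{|b_k|}{|b_{j_0}|N_{j_0}\sigma'(\mu)},\qquad \mu_{l+1}=f(\mu_l).
\]
Each iteration adds at least a positive constant, so $\mu_R\ge cR$ for large $R$. Leave the path at time $t=\lceil\exp(\mu_R^3)\rceil$ and apply $R$ consecutive surprises at atom $k$.

By \eqref{eq:steps}, these steps move $\phi$ by $o(1)$ in total and preserve $\Lambda\ge ct^{1-\beta}$. While $\mu\in[\mu_0-1,\mu_R+1]$, the coordinate $s$ has moved by $o(\log t)$. The atoms of $B\setminus\{j_0\}$ then still have $\lambda_j=O(t^{-c})$, while $r_k=O(t^{-c})$ and $1/\lambda_{j_0}\le Ce^{\mu_R}$. By \eqref{eq:jump}, each surprise maps $\mu$ to $f(\mu)+O(t^{-c}e^{2\mu_R})$. On this interval $f$ has Lipschitz constant at most $Ce^{\mu_R}$. By induction, after $l\le R$ surprises,
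\[
|\mu-\mu_l|\le t^{-c}\exp(C\mu_R^2)=o(1)\qquad(R\to\infty).
\]
At the end, $\lambda_{j_0}\le Ce^{-\mu_R}$. Since $\log t\sim\mu_R^3$, \eqref{eq:drained} holds for large $R$.

\emph{Step 5: the first large jump.} In both cases, for arbitrarily large $t$, we have reached a state at a time in $[t,2t)$ satisfying \eqref{eq:drained} and $\Lambda\ge ct^{1-\beta}$. Draw an atom of $B$ with its less likely treatment. By \eqref{eq:jump}, $|\Delta s|\ge c(\log t)^2$. Hence $|s|\ge c(\log t)^2/2$ either just before or just after this step, while $\|\phi\|=O(\log t)$ and $\nu\ge\nu_*$. For the orientation with $s>0$, we have $D\le t^Ce^{-s}\le(\log2t)^{-2}$. That time is runaway.
\end{proof}

\begin{proof}[Proof of part (ii)]
Use Lemma~\ref{lem:reach}, followed by $l$ applications of Lemma~\ref{lem:tower}(a). This succeeds with probability at least $c'q^l$. For large $\nu_*$, the quantity $z=\delta\ell/2$ starts above one, and each application replaces it by at least $(\delta/2)e^{2z}\ge e^z$. The final level and the final time are thus at least $\exp_l(1)$.

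With $l=\log^*y$, Lemma~\ref{lem:tower}(b) now gives $\omega\le e^{-y}<1/y$ with probability at least $c'q^{\log^*y}$.

With $l=\log^*i$, the value $p_{d,i}$ is already determined at the final time. By (b), $p_{d,\infty}$ lies within $1/4$ of one endpoint of $[0,1]$ with conditional probability at least $c$. By (a) followed by (b), it lies within $1/4$ of the other endpoint with conditional probability at least $cq$. On one of these two events $|p_{d,i}-p_{d,\infty}|\ge1/4$. Hence $\mathcal E_i\ge c'q^{\log^*i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}

\begin{proof}
Let $\pi_j^0=N_{j,n}/n$ and $\rho=\max_j\|w_j\|$. Let $S$ be a basis of $L$ consisting of atoms, and define $u,B,b_j,r_j,\phi$ as above. Put $\tilde D=\sum_{j\in B}|b_j|\pi_j^0r_j$. Constants may now depend on $\pi^0$.

\emph{Reaching a suitable state.} Temporarily draw the atoms from $\pi^0$ and the treatments from the model. Then $\psi$ is a martingale whose steps have conditional mean square $\operatorname{tr}\mathcal I_n(\psi_t)^{-1}/(t+1)^2$. Within distance $1/\rho$ of $\psi_n$, we have $\mathcal I_n(\psi)\succeq\mathcal I_n(\psi_n)/e$. Since $\sum_{t\ge n}(t+1)^{-2}<1/n$, Doob's inequality and \eqref{eq:size} show that some infinite path stays in this ball.

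On any compact set, all steps are $O(1/t)$. Since the atoms span $\R^d$, in every direction some available step has a component of order at least $1/t$. From a late time on the path we can therefore reduce the squared distance to any given target by order $1/t$ per step, until that distance is below one. Taking a large multiple of $u$ as the target shows the following. For every $\varepsilon>0$ there are arbitrarily late reachable states, at time $i$ say, with $\|\phi_i\|\le1$ and $\tilde D_i\le\varepsilon$.

\emph{Avoiding all surprises.} Given such a state, the future atoms are independent draws from a Dirichlet vector $\pi$ with full support. Since $L$ contains an atom, there is $\gamma>0$, depending only on $\pi^0$, such that with positive probability $\pi_j\ge(1+2\gamma)\pi_j^0$ for all $j\in B$. Condition on such a $\pi$.

Let $\mathbb Q$ be the law under which treatments at atoms in $L$ follow the model, while those at atoms in $B$ are forced not to be surprises. Let $\zeta$ be the first time that $\|\phi-\phi_i\|>1$ or $\tilde D>\min_j\pi_j^0/2$. Before $\zeta$, all $r_j\le1/2$ and the log-odds on $L$ are bounded. Lemma~\ref{lem:ls}, with weights $\pi_j^0\sigma'(\eta_j)$, gives $\|\Delta\psi\|\le C/t$. Expanding as in Lemma~\ref{lem:wait}(a),
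\[
\Delta\tilde D=-\frac{1\{k\in B\}\,|b_k|r_k}{t+1}+O(\tilde D/t^2).
\]
For large $i$, the conditional mean of this increment is at most $-(1+\gamma)\tilde D/t$. The stopped process $\tilde D$ is thus a supermartingale, which crosses its threshold with probability at most $C\varepsilon$, and
\begin{equation}\label{eq:decay}
\E_{\mathbb Q}\big[\tilde D_t\,1\{t<\zeta\}\big]\le\varepsilon\,(i/t)^{1+\gamma}.
\end{equation}
Up to $\zeta$, the steps at atoms in $L$ contribute to $\phi$ a martingale of variance at most $C/i$. A step at an atom in $B$ moves $\phi$ by at most $C\tilde D/t$, by Lemma~\ref{lem:ls} applied to the atoms in $S$. By \eqref{eq:decay}, the expected total of these moves is at most $C\varepsilon$. Hence $\mathbb Q(\zeta=\infty)\ge1/2$ for small $\varepsilon$ and large $i$.

On $\{\zeta=\infty\}$, \eqref{eq:decay} gives $\sum_t\tilde D_t<\infty$ almost surely. The actual probability, given $\pi$, that no surprise occurs, $\zeta=\infty$ and this sum is finite therefore equals
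\[
\E_{\mathbb Q}\Big[1\{\zeta=\infty\}\prod_{t\ge i:\,k_t\in B}(1-r_{k_t,t})\Big]>0.
\]
On this event $r_{j,t}\to0$ for every $j\in B$, completing the proof.
\end{proof}

\end{document}
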